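# A short proof of exact source pdf recovery in non-Gaussian MEG beamforming under a sharp noise condition

Claude

*Autonomous unpublished manuscript*

**Keywords:** Magnetoencephalography; Source reconstruction; Non-Gaussian beamformer; Small-noise limit

## Abstract

The non-Gaussian beamformer of Mohseni et al. (2014) estimates the probability density function (pdf) of a source by normalising the measurement pdf along the lead-field of that source. Their main theorem states that the estimate becomes exact as the noise vanishes. We derive this from one identity, its integral and bounded convergence. We assume linearly independent lead-fields, a source independent of the others, and bounded source pdfs that are continuous at the relevant points, with the pdf of the other sources positive at the origin. The noise must vanish *conditionally on lying in the span of the lead-fields*. The original proof uses all of these properties. The noise condition holds for Gaussian noise with vanishing covariance, and it is necessary if the theorem is to cover Gaussian sources. With the unconditional definition of vanishing noise printed in the original, the theorem is false. We give a counterexample and prove two variants that do hold under that definition.

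## Introduction

Magnetoencephalography (MEG) records a noisy linear mixture of the fields of many neural sources (Hämäläinen et al., 1993). The linearly constrained minimum variance beamformer extracts one source from this mixture using the covariance of the data (Van Veen et al., 1997). To exploit non-Gaussian structure as well, Mohseni et al. (2013, 2014) proposed to evaluate the measurement pdf on the line spanned by a lead-field and to normalise the result.

The basis of their method is Theorem 1 of Mohseni et al. (2014, Appendix A), according to which this procedure recovers the source pdf in the limit of small noise, however strong the other sources are. Their proof, the only one known to us, first studies the limit of the measurement pdf throughout sensor space. It then restricts that limit to the line and normalises it.

In this paper we normalise first. The source pdf integrates to one and so drops out of the normalising constant at every noise level. Numerator and denominator are then expectations of bounded functions of one random vector, and the theorem follows when that vector tends to zero.

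One correction to the statement is unavoidable. The estimate depends on the noise pdf only on the span of the lead-fields, which has measure zero when there are more sensors than sources. Convergence of distributions need not survive conditioning (Goggin, 1994; Crimaldi and Pratelli, 2005), and noise that is small overall need not be small on this span. We therefore state the condition that the original proof actually uses, and show that it describes exactly the noise for which the theorem holds for all admissible sources.

The **Methods** section contains the assumptions, the complete proof and two corollaries. The **Summary and discussion** section compares the proof with the original. **Appendices A** and **B** treat the unconditional noise assumption.

## Methods

### Problem formulation

Consider $q$ sources observed by $N$ sensors:

$$
\mathbf y=\mathbf F\mathbf s+\mathbf n,\qquad \mathbf F=[\mathbf f_1\ \dots\ \mathbf f_q]\in\mathbb R^{N\times q}. \tag{1}
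$$

The sources $\mathbf s$ and the noise $\mathbf n$ are independent, with pdfs $g_{\mathbf s}$ and $g_{\mathbf n}$. As in Eq. (30) of Mohseni et al. (2014), the measurement pdf is defined at every point by

$$
g_{\mathbf y}(\mathbf y)=\int_{\mathbb R^q} g_{\mathbf s}(\mathbf x)\,g_{\mathbf n}(\mathbf y-\mathbf F\mathbf x)\,d\mathbf x. \tag{2}
$$

Fix an index $k$, and write $\mathbf x_/$ for a vector $\mathbf x$ with its $k$th entry removed. Let $p$ be the pdf of $s_k$ and $r$ the pdf of $\mathbf s_/$, with $r=1$ if $q=1$. We assume the following.

- **(A1)** The lead-fields $\mathbf f_1,\dots,\mathbf f_q$ are linearly independent.
- **(A2)** The source $s_k$ is independent of $\mathbf s_/$, so that $g_{\mathbf s}(\mathbf x)=p(x_k)\,r(\mathbf x_/)$.
- **(A3)** Both $p$ and $r$ are bounded, $r$ is continuous at $\mathbf 0$, and $r(\mathbf 0)>0$.

These ask no more than the original argument, which uses continuity of $g_{\mathbf s}$ in its Eq. (26), boundedness and (A1) in its Eq. (27), and independence and division by $r(\mathbf 0)$ at its Eq. (29).

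The estimate of $p(s)$ is

$$
\tilde p(s)=\frac{g_{\mathbf y}(\mathbf f_k s)}{Z},\qquad Z=\int g_{\mathbf y}(\mathbf f_k s)\,ds. \tag{3}
$$

Limits are taken along a sequence of noise pdfs, with $\mathbf F$, $p$ and $r$ fixed.

### The noise condition

Mohseni et al. (2014) define vanishing noise power by

$$
P(|\mathbf n|>\delta)\to0\quad\text{for every }\delta>0. \tag{4}
$$

Their theorem gives the normalising constant as $\alpha\,r(\mathbf 0)$, where $\alpha=\int g_{\mathbf n}(\mathbf F\mathbf x)\,d\mathbf x$, and so presupposes that $0<\alpha<\infty$.

Let $\mathbf u\in\mathbb R^q$ be a random vector with pdf $g_{\mathbf n}(\mathbf F\mathbf x)/\alpha$. Thus $\mathbf F\mathbf u$ is the noise conditioned to have no component orthogonal to the lead-fields. The condition we need is

$$
P(|\mathbf u|>\delta)=\frac1\alpha\int_{|\mathbf x|>\delta}g_{\mathbf n}(\mathbf F\mathbf x)\,d\mathbf x\to0\quad\text{for every }\delta>0. \tag{5}
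$$

The original proof relies on (5) when it discards this integral after its Eq. (27) and later divides by $\alpha$. It justifies the step by (4), but Appendix A shows that (4) does not imply (5).

### Exact estimation of the source pdf

**Theorem 1.** *Assume (A1)–(A3) and $0<\alpha<\infty$. If (5) holds, then at every continuity point $s$ of $p$,*

$$
\tilde p(s)\to p(s)\qquad\text{and}\qquad \frac{Z}{\alpha\,r(\mathbf 0)}\to1. \tag{6}
$$

*Conversely, if (6) holds for independent standard Gaussian sources, then (5) holds.*

**Proof.** Put $\mathbf y=\mathbf f_ks$ in Eq. (2) and replace $\mathbf x$ by $s\mathbf e_k-\mathbf x$, where $\mathbf e_k$ is the $k$th coordinate vector. By (A2),

$$
g_{\mathbf y}(\mathbf f_ks)/\alpha=E\{p(s-u_k)\,r(-\mathbf u_/)\}. \tag{7}
$$

Integrate over $s$. Since the integrand is non-negative and $p$ integrates to one,

$$
Z/\alpha=E\{r(-\mathbf u_/)\}. \tag{8}
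$$

By (5), $\mathbf u\to\mathbf 0$ in probability. By bounded convergence, (7) tends to $p(s)\,r(\mathbf 0)$ and (8) tends to $r(\mathbf 0)>0$. Dividing gives (6).

For the converse, multiply the two limits in (6) at $s=0$. For standard Gaussian sources, Eq. (7) turns the result into $E\{1-e^{-|\mathbf u|^2/2}\}\to0$, and Markov's inequality gives (5). ■

The bounded convergence used here is only the following observation. If $\phi$ is bounded and continuous at $\mathbf 0$, then

$$
E|\phi(\mathbf u)-\phi(\mathbf 0)|\le\sup_{|\mathbf x|\le\delta}|\phi(\mathbf x)-\phi(\mathbf 0)|+2\sup|\phi|\;P(|\mathbf u|>\delta), \tag{9}
$$

where the first term is small for small $\delta$ and the second then tends to zero.

In the usual noise models, including the Gaussian example of the original paper, condition (5) is automatic.

**Corollary 1.** *Under (A1)–(A3), the limits (6) hold in each of the following cases.*

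1. *The noise is Gaussian with zero mean and positive definite covariance $\boldsymbol\Sigma$, and $\|\boldsymbol\Sigma\|\to0$.*
2. *The noise is $\sigma\boldsymbol\xi$ with $\sigma\downarrow0$, where $\boldsymbol\xi$ has any fixed pdf $\psi$ with $0<\int\psi(\mathbf F\mathbf x)\,d\mathbf x<\infty$.*
3. *The noise satisfies (4) and $q=N$.*

**Proof.** In case 1, $\mathbf u$ is Gaussian with zero mean and covariance $(\mathbf F^T\boldsymbol\Sigma^{-1}\mathbf F)^{-1}\preceq\|\boldsymbol\Sigma\|(\mathbf F^T\mathbf F)^{-1}$, where $\|\cdot\|$ is the spectral norm. In case 2, it is distributed as $\sigma$ times a fixed random vector. In case 3, it is distributed as $\mathbf F^{-1}\mathbf n$. In each case $0<\alpha<\infty$ and (5) holds. ■

### Extension to correlated sources

Eqs. (7) and (8) use neither the regularity of $p$ nor the fact that $s$ is scalar. We may therefore let $k$ denote a group of possibly dependent sources, $\mathbf f_k$ their lead-field matrix and $p$ their joint pdf.

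**Corollary 2.** *Assume (A1), (A2), the conditions on $r$ in (A3), $0<\alpha<\infty$ and (5). Then $\|\tilde p-p\|_1\to0$ for every pdf $p$, and each marginal of $\tilde p$ converges in $L^1$ to the corresponding marginal of $p$.*

**Proof.** Eqs. (7) and (8) give

$$
\|\tilde p-p\|_1\le\frac{E\{r(-\mathbf u_/)\,\|p(\cdot-u_k)-p\|_1\}}{E\{r(-\mathbf u_/)\}}. \tag{10}
$$

Translation is continuous in $L^1$, so by (9) the numerator tends to zero and the denominator to $r(\mathbf 0)$. Marginalisation does not increase the $L^1$ distance. ■

Under these assumptions, the marginal estimator in Eq. (16) of Mohseni et al. (2014) is therefore also exact in the limit.

## Summary and discussion

Exact recovery follows from Eq. (7) and its integral, Eq. (8). The argument gives both conclusions of the original theorem, the limit of the estimate and the normalising constant, for every noise sequence for which they hold for all admissible sources. The constant is expressed as a ratio because $\alpha$ varies with the noise. In case 2 of Corollary 1, for example, it is proportional to $\sigma^{q-N}$.

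We have not addressed the finite-sample bias and variance expansions in Appendix D of the original paper, which form a separate result.

### Comparison to the earlier proof

The ingredients are not new. Eq. (7) is a normalised form of Eqs. (31) and (32) of Mohseni et al. (2014), which they derive after their theorem to describe the blurring caused by noise. Inequality (9) is the classical approximate identity estimate (see, for example, Parzen, 1962), and it also underlies the first half of their Lemma 1. Some such step is needed, since for $N=q=1$ the theorem is itself the approximate identity theorem.

The simplification lies in starting from Eq. (7) and integrating it before taking a limit. No preliminary lemma on the whole measurement pdf is needed, and there is no case distinction between points inside and outside the range of $\mathbf F$. The varying factor $\alpha$ cancels at the outset. Moreover, the original identifies $Z$ by integrating a pointwise limit over the whole line, an interchange that requires a further argument. Eq. (8) is exact, so no such interchange arises.

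## Appendix

The appendices are not used in the proofs above. Appendix A shows that (4) cannot replace (5) in Theorem 1. Appendix B shows that (4) does suffice if the line is displaced by a noise sample, or if the measurement pdf is smoothed and the bandwidth is sent to zero last.

### A. Failure of the unconditional noise assumption

Let $\varphi_\sigma$ be the zero-mean Gaussian pdf with standard deviation $\sigma$. Take $N=2$, $q=1$, $\mathbf F=[1\ \ 0]^T$ and $p=\varphi_1$. For $0<\varepsilon<1$, let

$$
g_{\mathbf n}(x_1,x_2)=(1-\varepsilon)\,\varphi_\varepsilon(x_1)\varphi_\varepsilon(x_2)+\varepsilon\,\varphi_1(x_1)\varphi_{\varepsilon^3}(x_2). \tag{11}
$$

All pdfs are smooth, bounded and centred. Since $E|\mathbf n|^2=2(1-\varepsilon)\varepsilon^2+\varepsilon(1+\varepsilon^6)$, condition (4) holds as $\varepsilon\to0$.

On the axis $x_2=0$, however, the two components have weights in the ratio $\varepsilon(1-\varepsilon):1$. Hence

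$$
\tilde p(s)=\frac{\varepsilon(1-\varepsilon)\,\varphi_{\sqrt{1+\varepsilon^2}}(s)+\varphi_{\sqrt2}(s)}{\varepsilon(1-\varepsilon)+1}\to\varphi_{\sqrt2}(s). \tag{12}
$$

The limit has twice the power of the true source.

### B. Recovery under the unconditional noise assumption

Let $K$ be a fixed zero-mean Gaussian pdf on $\mathbb R^N$ and put $K_h(\mathbf x)=h^{-N}K(\mathbf x/h)$. Given independent copies $\mathbf y_1,\dots,\mathbf y_T$ of $\mathbf y$, the kernel estimate of Mohseni et al. (2014) is

$$
\hat p(s)=\frac{T^{-1}\sum_{t=1}^T K_h(\mathbf f_ks-\mathbf y_t)}{T^{-1}\sum_{t=1}^T\int K_h(\mathbf f_kv-\mathbf y_t)\,dv}. \tag{13}
$$

This is a conditional density estimator of the type introduced by Rosenblatt (1969).

**Theorem 2.** *Assume (A1)–(A3) and (4), and let $s$ be a continuity point of $p$.*

*(i) If $\mathbf z$ is drawn from $g_{\mathbf n}$, then*

$$
\frac{g_{\mathbf y}(\mathbf z+\mathbf f_ks)}{\int g_{\mathbf y}(\mathbf z+\mathbf f_kv)\,dv}\to p(s)\quad\text{in probability}, \tag{14}
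$$

*the ratio being defined with probability tending to one.*

*(ii) With the innermost limit taken almost surely,*

$$
\lim_{h\to0}\ \lim_{\text{noise}\to0}\ \lim_{T\to\infty}\hat p(s)=p(s). \tag{15}
$$

**Proof.** (i) Write $\mathbf z=\mathbf F\mathbf a+\mathbf b$, with $\mathbf b$ orthogonal to the range of $\mathbf F$. The quantity $\alpha(\mathbf z)=\int g_{\mathbf n}(\mathbf z+\mathbf F\mathbf x)\,d\mathbf x$ is a constant multiple of the marginal pdf of $\mathbf b$ evaluated at $\mathbf b$. It is therefore positive and finite almost surely.

We use the standard device of a conditionally independent copy. Given $\mathbf b$, draw $\mathbf a'$ independently of $\mathbf a$ from the same conditional law, and set $\mathbf u=\mathbf a'-\mathbf a$. Given $\mathbf z$, this vector has pdf $g_{\mathbf n}(\mathbf z+\mathbf F\mathbf x)/\alpha(\mathbf z)$. The calculation of Eqs. (7) and (8) shows that the ratio in (14) equals

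$$
\frac{E\{p(s-u_k)\,r(-\mathbf u_/)\mid\mathbf z\}}{E\{r(-\mathbf u_/)\mid\mathbf z\}}. \tag{16}
$$

Both $\mathbf a$ and $\mathbf a'$ are distributed as $(\mathbf F^T\mathbf F)^{-1}\mathbf F^T\mathbf n$, so (4) gives $\mathbf u\to\mathbf 0$ in probability. By (9), the numerator and denominator of (16) converge in mean, and hence in probability, to $p(s)\,r(\mathbf 0)$ and $r(\mathbf 0)>0$.

(ii) The numerator and denominator of (13) are sample means of positive, bounded, continuous functions of $\mathbf y$. For the denominator, this is because a marginal of a Gaussian pdf is Gaussian. As $T\to\infty$, the means converge almost surely to their expectations.

Under (4), $\mathbf y$ converges in distribution to $\mathbf F\mathbf s$. For fixed $h$, these expectations therefore tend to

$$
\int g_{\mathbf s}(\mathbf x)\,K_h(\mathbf f_ks-\mathbf F\mathbf x)\,d\mathbf x
$$

and to its integral over $s$, respectively. Their ratio is the estimate (3) for Gaussian noise with pdf $K_h$. By case 1 of Corollary 1, it tends to $p(s)$ as $h\to0$. ■
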